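# Optimal Thresholds for Falsifying Causal Pathways of Rare Events Without the Full Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghighat and Janzing (2026) showed that, for feature monotonic mechanisms, the negative log-likelihood of a causal explanation has an Erlang tail. Their theorem includes every node of the causal graph and refers to a Markov approximation of the binarized system. We extend it to the true interventional likelihood and to pathways that omit arbitrarily many confounders and mediators. For a pathway with $m$ events besides its root causes and significance level $e^{-\ell}$, $\ell\ge1$, the smallest rejection threshold valid in all such systems has order $m+\ell\log_2\big(4+m/\log_2(2\ell)\big)$. This expression is asymptotically exact whenever the logarithmic factor diverges. For fixed $m\ge2$ and $\ell\to\infty$, the threshold is asymptotic to $2\ell$.

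## 1 Introduction

An explanation of a rare event usually mentions a small part of a large system. It names some root causes, some intermediate events and a target, and claims that everything except the root causes worked as usual. Haghighat and Janzing (2026) made this claim falsifiable by asking how likely the listed events become once the root causes are enforced. Their Theorem 4.3 bounds the negative log-likelihood by an Erlang variable with $n-|R|$ degrees of freedom, where $n$ is the number of nodes in the causal graph and $R$ is the set of root causes.

Independent continuous variables attain this bound, so it cannot be lowered as a function of $n-|R|$. It has two other limitations. First, the likelihood is computed in a Markov model that only approximates the binarized system. Second, both the statistic and its threshold involve the whole graph, although the purpose of a pathway is to leave most of the graph out. We therefore ask how unlikely a correct explanation can look when the rest of the system is unknown and arbitrarily large.

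**Our contributions.** We keep the assumption of feature monotonicity and remove both limitations. Theorem 3.2 contains the Erlang bound, extends it to the true interventional likelihood, and gives explicit bounds that depend only on the size of the pathway. Theorem 3.3 determines the best threshold of this kind up to universal constants, for all sizes and all levels $\alpha\le1/e$. It also gives the leading constant in the regimes described in the abstract, and the exact threshold for two events. The resulting test can be carried out without knowing any edge of the graph.

**Related work.** Tests based on **outlier scores** (Budhathoki et al., 2022; Orchard et al., 2025) were recently used by Orchard, Faller and Janzing (2026) to falsify causal graphs. Their tests condition on all parents of each node, or use marginal scores under a polytree assumption. Caetano et al. (2026) and Rahman et al. (2026) allow hidden confounders for the different task of locating root causes.

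Work on **merging p-values** gives the best graph-free bound that we can derive directly from the literature. The geometric mean of arbitrarily dependent p-values, multiplied by $e$, is a p-value (Vovk and Wang, 2020, who credit Mattner). Combined with our Lemma 3.1, this yields the threshold $m(1+\ell)$. We replace this product by a sum of order at most $m+\ell\log(2m)$.

In the theory of **positive dependence**, the law of an orthant probability at a random point is called a Kendall distribution (Genest and Rivest, 2001). Capéraà et al. (1997) compare it with the independent case for two variables. Our reduction to this setting uses standard tools: the quantile construction (see Shaked and Shanthikumar, 2007) and the inequality of Harris (1960).

The optimal threshold is connected to **order dimension**, specifically to families of permutations in which each element can be ranked above any $k$ others (Dushnik, 1950; Spencer, 1971; Kierstead, 1996). Our lower bound uses the lexicographic construction of Hajnal and Spencer (Spencer, 1971). Lemma B.1 is a weighted version of the pigeonhole arguments used there and in box covering (Bárány and Lehel, 1987; Pálvölgyi and Gyárfás, 2014). The repeated halving in Lemma B.2 is close in spirit to lower bounds on order dimension and to the iteration of Alweiss et al. (2021).

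Section 2 introduces pathways with hidden nodes. Section 3 states the bounds and their optimality, and Section 4 turns them into a test. The proofs are in the appendices.

## 2 Pathways With Hidden Nodes

Let $\mathcal G$ be a causal DAG on $N=\{1,\dots,n\}$, with variables $X_j$ in standard Borel spaces and joint distribution $P$. Each node has a measurable real feature $Z_j=\tau_j(X_j)$, and we write $z_j=\tau_j(x_j)$. Vectors are compared coordinatewise, and $\log$ is the natural logarithm. We assume throughout that every mechanism has the following property, taken from Haghighat and Janzing (2026).

**Definition 2.1 (feature monotonicity).** The mechanism of node $j$ is feature monotonic if $\mathbf z'_{\mathrm{Pa}(j)}\ge\mathbf z_{\mathrm{Pa}(j)}$ implies
$$P(Z_j\ge t\mid \mathbf x'_{\mathrm{Pa}(j)})\ge P(Z_j\ge t\mid \mathbf x_{\mathrm{Pa}(j)})\quad\text{for all }t\in\mathbb R .$$

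Fix a possibly empty set $R$ of root causes and values $\mathbf x_R$ with $P(Z_i\ge z_i)>0$ for $i\in R$. The positivity condition only ensures that the conditional probabilities below exist. The other coordinates of the observation $\mathbf x$ are drawn from $P(\,\cdot\mid do(\mathbf x_R))$, and $\Pr$ refers to this draw. Given $\mathbf x$, let $B_j$ be the indicator of $Z_j\ge z_j$. Probabilities written with $P$ treat the thresholds $z_j$ as fixed.

An explanation mentions only the nodes in a fixed set $K$ with $R\subsetneq K\subseteq N$. We call the other nodes *hidden* and put $m:=|K\setminus R|$.

**Definition 2.2 (admissible pathway).** Partition $K\setminus R$ into nonempty blocks $D_1,\dots,D_g$, and choose parent sets $\Pi_a\subseteq R\cup D_1\cup\dots\cup D_{a-1}$. Let $V_a$ consist of $D_a$ and all nodes with a directed path into $D_a$ that contains no node of $\Pi_a$. The pathway is *admissible* if $R,V_1,\dots,V_g$ are pairwise disjoint.

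Hidden confounding is thus unrestricted within a block, and it may also involve the root causes. There are two extreme cases.

* **The full graph.** Take $K=N$ and singleton blocks in causal order, with their parents in $\mathcal G$. Here $V_a=D_a$.
* **No known structure.** Take any $K$, the single block $D_1=K\setminus R$, and $\Pi_1=R$. This is admissible in *every* graph.

**Definition 2.3 (pathway and interventional likelihoods).** We define
$$
L:=-\sum_{a=1}^g\log P(\mathbf B_{D_a}=\mathbf 1\mid \mathbf B_{\Pi_a}=\mathbf 1),
\qquad
L^{do}:=-\log P(\mathbf B_K=\mathbf 1\mid do(\mathbf B_R=\mathbf 1)),
$$
and $L^*:=\max\{L,L^{do}\}$. The intervention is the natural micro-realization used by Haghighat and Janzing: draw $x_i'\sim P(X_i\mid B_i=1)$ independently for $i\in R$, and apply $do(\mathbf x'_R)$ in $\mathcal G$.

By the chain rule, $L$ is their statistic for the DAG in which the parents of $j\in D_a$ are $\Pi_a$ and the earlier members of $D_a$. For the full graph it is exactly the statistic of their Theorem 4.3, which states that
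$$
\Pr(L\ge c)\le \mathrm{Erl}_{n-|R|}(c),\qquad \mathrm{Erl}_d(c):=e^{-c}\sum_{i=0}^{d-1}\frac{c^i}{i!}. \tag{1}
$$
The quantity $L^{do}$ is what $L$ is meant to approximate.

## 3 Bounding Pathway Likelihoods

### 3.1 Bounds for Arbitrary Pathways

For a law $\mu$ on $\mathbb R^d$ and $S\subseteq[d]:=\{1,\dots,d\}$, define the *joint outlier score*
$$\phi_S(v):=-\log\mu\{y:y_S\ge v_S\},\qquad \phi:=\phi_{[d]} .$$
We call $\mu$ *subadditive* if $\phi_{S\cup T}\le\phi_S+\phi_T$ everywhere, for all disjoint $S,T$.

**Lemma 3.1 (reduction to joint outlier scores).** *For an admissible pathway, let $\Lambda_a:=-\log P(\mathbf B_{D_a}=\mathbf 1\mid do(\mathbf x_{\Pi_a}))$.*

*(i) Almost surely, $L^*$ is well defined and $L^*\le\sum_a\Lambda_a$.*

*(ii) Given $\mathbf z_{D_1},\dots,\mathbf z_{D_{a-1}}$, the vector $\mathbf z_{D_a}$ has a subadditive law, and $\Lambda_a=\phi(\mathbf z_{D_a})$ for that law.*

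*(iii) For all $c\ge0$, $\Pr(\sum_a\Lambda_a\ge c)\le\mathrm{Erl}_{n-|R|}(c)$.*

Appendix A contains the proof. Part (ii) no longer refers to hidden nodes, which makes bounds independent of $n$ possible. For integers $s\ge1$, put $\varepsilon_s:=(\tfrac52\log s+5)/s$.

**Theorem 3.2 (bounding likelihoods of arbitrary pathways).** *Every admissible pathway satisfies the following.*

*(i) For all $c\ge0$, $\Pr(L^*\ge c)\le \mathrm{Erl}_{n-|R|}(c)$. If all blocks are singletons, $n-|R|$ can be replaced by $m$.*

*(ii) Let $(\theta,r)$ be any of the following pairs, with integers $s$ and $b$:*
$$
\begin{aligned}
&\text{(A)} && \theta=m(1+\varepsilon_s), && r=s+\lceil\log_2(m/s)\rceil, && 1\le s\le m;\\
&\text{(B)} && \theta=m(1+\varepsilon_s)+4(b+1)\log m+2^{b+2}+2, && r=s+3+\lceil\log_2(m/b)\rceil, && s\ge1,\ 1\le b\le m;\\
&\text{(C)} && \theta=2^{m+1}, && r=2. &&
\end{aligned}
$$
*Then, for every $n$ and all $y\ge1$,*
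$$\Pr(L^*\ge\theta+ry)\le y\,e^{1-y}. \tag{2}$$
*For a single block, the right-hand side can be replaced by $e^{-y}$.*

The proof is given in Appendices B and C. Part (i) contains (1) and shows that the same p-value is valid for the true likelihood, however poor the Markov approximation may be.

The idea behind part (ii) is as follows. On an exceptional set of probability $e^{-\ell}$, we split the $m$ events into groups and apply subadditivity. Each group costs $\ell$, so treating the events one by one costs $m\ell$. We instead form the groups by comparing the observation with other exceptional observations. Each comparison halves the expected number of events still to be grouped, and the entropy of these choices sums to $O(m)$. About $\log_2m$ groups therefore suffice. A preliminary step brings the coefficient of $m$ close to $1$.

### 3.2 Optimal Thresholds

Let $c^*(m,\alpha)$ be the infimum of all $c$ such that $\Pr(L^*>c)\le\alpha$ for every feature monotonic model of any size, every admissible pathway with $|K\setminus R|=m$, and every $\mathbf x_R$.

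**Theorem 3.3 (optimal rejection threshold).** *Let $m\ge1$ and $\ell:=\log(1/\alpha)\ge1$, and put*
$$\kappa:=\log_2\Big(4+\frac{m}{\log_2(2\ell)}\Big).$$

*(i) There is a universal constant $C$ such that*
$$
\big|c^*(m,\alpha)-(m+\kappa\ell)\big|\le C\Big(\ell\log\kappa+\sqrt{m\ell\log(2+m/\ell)}\Big). \tag{3}
$$
*The ratio $c^*(m,\alpha)/(m+\kappa\ell)$ lies between two positive universal constants, and it tends to $1$ uniformly as $\kappa\to\infty$.*

*(ii) For $m\ge2$,*
$$2\ell\le c^*(m,\alpha)\le2\ell+2\log\ell+2^{m+1}+6 .$$

*(iii) For $m=2$ and $c>0$, the supremum of $\Pr(L^*>c)$ equals $2e^{-c/2}-e^{-c}$. Hence $c^*(2,\alpha)=-2\log(1-\sqrt{1-\alpha})$.*

*All lower bounds hold already for single-block pathways with $L=L^{do}$.*

Appendix D contains the proof. The table compares leading terms. The Erlang column uses $m$ degrees of freedom, which is valid for singleton blocks but not in general.

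| Regime | Erlang | Merging p-values | Optimal threshold |
|---|---|---|---|
| $\alpha$ fixed, $m\to\infty$ | $m$ | $(1+\ell)m$ | $m$ |
| $\ell=m\to\infty$ | $\Theta(m)$ | $m^2$ | $m\log_2m$ |
| $m\ge2$ fixed, $\alpha\to0$ | $\ell$ | $m\ell$ | $2\ell$ |

For long pathways at a fixed level, hidden nodes cost nothing to first order. For a fixed pathway at very small levels they cost a factor of two. Between these regimes the cost can be logarithmic in $m$.

### 3.3 An Example With Hidden Confounders

The following example shows why one cannot simply replace $n-|R|$ by $m$ in (1).

**Example 3.4 (two symptoms of hidden faults).** Let $H_1,\dots,H_M$ be independent hidden binary faults, each active with probability $1-e^{-\lambda/M}$. We observe
$$X_1=\max_i\, iH_i,\qquad X_2=\max_i\,(M+1-i)H_i .$$
Take identity features, $R=\emptyset$ and one block. All mechanisms are feature monotonic, and $L=L^{do}$.

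Suppose fault $i$ is active in the observed unit. An independent unit reaches both thresholds only if it has fault $i$, or has an active fault on each side of $i$. Since $t\mapsto\log(1-e^{-t})$ is increasing and concave,
$$e^{-L}\le\frac\lambda M+\big(1-e^{-\lambda(i-1)/M}\big)\big(1-e^{-\lambda(M-i)/M}\big)\le\frac\lambda M+(1-e^{-\lambda/2})^2 .$$
Some fault is active with probability $1-e^{-\lambda}$. If $1-e^{-\lambda/2}<e^{-c/2}$ and $M$ is large, we obtain $\Pr(L>c)\ge1-e^{-\lambda}$. This comes arbitrarily close to $2e^{-c/2}-e^{-c}$.

The Erlang threshold for two events at the $5\%$ level is about $4.74$. Here it can reject a correct explanation more than $17\%$ of the time. The exact threshold is about $7.35$.

The choice $R=\emptyset$ is only for brevity. Adding an independent fair binary root cause to every observed variable, and setting it to $1$, leaves the laws of $L$ and $L^{do}$ unchanged. The same applies to the models in Appendix D.

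## 4 Testing Causal Explanations

Suppose an explanation names the events $K$ and claims that $R$ contains all root causes. With a single block, the statistic is
$$L=-\log P(\mathbf B_{K\setminus R}=\mathbf 1\mid\mathbf B_R=\mathbf 1).$$
Once the observed thresholds are given, it depends only on the distribution of the named variables in the normal regime. Theorem 3.2 lets us reject at level $e^{-\ell}$ when $L\ge\theta+r\ell$, even if the root causes are confounded with the other events.

For $m=100$ and $\alpha=0.01$, pair (A) with $s=13$ gives a threshold below $262$. Merging p-values gives about $561$, and the threshold from (1) grows without bound with the number of hidden nodes. Our constants are not optimized, and for short pathways $m(1+\ell)$ can be smaller than the explicit thresholds of Theorem 3.2(ii). Since all these thresholds are deterministic, one may use the smallest.

The bounds also apply to the pathway explanation score. Computed in the true system, with target $t\in K$, this score is $1-L^{do}/(-\log P(B_t=1))$. With probability at least $1-\alpha$, its distance from $1$ is at most $c^*(m,\alpha)/(-\log P(B_t=1))$. A correct explanation of a sufficiently rare target therefore scores close to $1$, and the required rarity does not depend on the size of the system.

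## 5 Discussion

Feature monotonicity makes a pathway falsifiable from its own variables, and Theorem 3.3 quantifies the price of ignoring everything else. Monotonicity cannot simply be dropped for the influence of hidden nodes. If a continuous hidden $H$ generates $X_1=H$ and $X_2=-H$, then $L=\infty$ almost surely for identity features.

Like (1), our results concern population probabilities and a pathway chosen before the observation is drawn. The second-order term of $c^*$ remains open. For fixed $\alpha$, our bounds leave a factor $\sqrt{\log m}$ between it and the corresponding Erlang term.

## Impact Statement

These results can prevent correct explanations from being rejected merely because they omit common causes. Passing the test does not establish that an explanation is true.

---

## A Proof of Lemma 3.1

We use Harris' inequality in the following form (Harris, 1960; Esary et al., 1967). If $\mathbf U$ has independent real coordinates and two events are both increasing, or both decreasing, in $\mathbf U$, then they are nonnegatively correlated.

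**A monotone representation.** Applying Definition 2.1 in both directions shows that the law of $Z_j$ given $\mathbf x_{\mathrm{Pa}(j)}$ depends only on $\mathbf z_{\mathrm{Pa}(j)}$. Its $u$-quantile $q_j(\mathbf z_{\mathrm{Pa}(j)},u)$ is nondecreasing in all arguments. Extend $q_j$ to all extended-real parent vectors by taking the supremum over attainable feature vectors below the argument. This preserves monotonicity.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. The equations $Z_j=q_j(\mathbf Z_{\mathrm{Pa}(j)},U_j)$ define nondecreasing, hence Lebesgue measurable, functions of $\mathbf U$. By induction along a causal order, they have the joint law of the features. Replacing some equations by constants gives the law under the corresponding hard intervention.

Every parent of a node in $V_a$ lies in $V_a\cup\Pi_a$. Solving the equations of $V_a$ therefore gives a nondecreasing map $F_a$ with
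$$\mathbf Z_{D_a}=F_a(\mathbf Z_{\Pi_a},\mathbf U_{V_a}). \tag{4}$$
Since $V_a$ is disjoint from $R$ and $\Pi_a$, this identity also holds under interventions on either set. Hence
$$e^{-\Lambda_a}=P(E_a),\qquad E_a:=\{F_a(\mathbf z_{\Pi_a},\mathbf U_{V_a})\ge\mathbf z_{D_a}\}.$$
For fixed $\mathbf z$, the events $E_a$ are increasing in $\mathbf U$. They are independent because the sets $V_a$ are disjoint. We generate the observed features under $do(\mathbf x_R)$ from an independent copy $\tilde{\mathbf U}$, so that $\mathbf z_{D_a}=F_a(\mathbf z_{\Pi_a},\tilde{\mathbf U}_{V_a})$.

**Part (iii).** The event $E_a$ contains $\{\mathbf U_{V_a}\ge\tilde{\mathbf U}_{V_a}\}$. The sets $V_a$ are disjoint subsets of $N\setminus R$, so
$$\sum_a\Lambda_a\le\sum_{j\in N\setminus R}-\log(1-\tilde U_j).$$
The right-hand side is a sum of $n-|R|$ independent standard exponentials, whose tail is $\mathrm{Erl}_{n-|R|}$. In particular, every $\Lambda_a$ is almost surely finite.

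**Part (i).** By (4) and monotonicity,
$$\{\mathbf B_{\Pi_a}=\mathbf 1\}\cap E_a\subseteq\{\mathbf B_{D_a}=\mathbf 1\}, \tag{5}$$
both observationally and under any hard intervention on $R$. Induction on $a$ shows that $\mathbf B_R=\mathbf 1$ and $E_1,\dots,E_g$ together imply $\mathbf B_K=\mathbf 1$.

For $\mathbf z'_R\ge\mathbf z_R$, this gives $P(\mathbf B_K=\mathbf 1\mid do(\mathbf x'_R))\ge\prod_aP(E_a)$. Averaging over $\mathbf x_R'$ proves $L^{do}\le\sum_a\Lambda_a$.

In the observational regime, Harris' inequality gives
$$P(\mathbf B_K=\mathbf 1)\ge\prod_{i\in R}P(B_i=1)\prod_aP(E_a)>0$$
almost surely, so $L$ is well defined. By (5) and Harris' inequality again,
$$P(\mathbf B_{D_a}=\mathbf 1\mid\mathbf B_{\Pi_a}=\mathbf 1)\ge P(E_a\mid\mathbf B_{\Pi_a}=\mathbf 1)\ge P(E_a).$$
Thus $L\le\sum_a\Lambda_a$.

**Part (ii).** The features of the first $a-1$ blocks are functions of $\tilde{\mathbf U}_{V_1},\dots,\tilde{\mathbf U}_{V_{a-1}}$, so they are independent of $\tilde{\mathbf U}_{V_a}$. Together with the constant $\mathbf z_R$, they determine $\mathbf z_{\Pi_a}$. The conditional law of $\mathbf z_{D_a}$ is therefore the law of $F_a(\mathbf z_{\Pi_a},\mathbf U_{V_a})$. Upper orthants correspond to increasing events in $\mathbf U$, so this law is subadditive by Harris' inequality. Its score at $\mathbf z_{D_a}$ is $-\log P(E_a)=\Lambda_a$. ∎

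## B Tail Bounds for Subadditive Laws

Marginals and products of subadditive laws are subadditive. For any law, $\phi_S$ is nondecreasing in $S$. Also, since a one-dimensional upper tail probability is a p-value,
$$\mu(\phi_{\{j\}}\ge t)\le e^{-t}. \tag{6}$$

**Lemma B.1 (two groups suffice in the far tail).** *If $\mu$ is subadditive on $\mathbb R^m$, then $\mu(\phi\ge c)\le 2^{2^m}e^{-c/2}$ for all $c$.*

*Proof.* Call $\mathcal T$ a *selection* if it contains exactly one set from each of the $2^{m-1}$ complementary pairs of subsets of $[m]$. Put
$$A_{\mathcal T}:=\{v:\phi_S(v)\ge c/2\text{ for all }S\in\mathcal T\}.$$
If $\phi(v)\ge c$, subadditivity gives $\max\{\phi_S(v),\phi_{S^c}(v)\}\ge c/2$ for every $S$. So the $2^{2^{m-1}}$ sets $A_{\mathcal T}$ cover $\{\phi\ge c\}$.

Fix $\mathcal T$. For any $v,y$, either $\{j:y_j\ge v_j\}$ or its complement belongs to $\mathcal T$. Hence some $S\in\mathcal T$ satisfies $y_S\ge v_S$ or $v_S\ge y_S$. Integrating over $A_{\mathcal T}\times A_{\mathcal T}$ gives
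$$\mu(A_{\mathcal T})^2\le2\sum_{S\in\mathcal T}\int_{A_{\mathcal T}}e^{-\phi_S}\,d\mu\le2^me^{-c/2}\mu(A_{\mathcal T}).$$
Thus $\mu(A_{\mathcal T})\le2^me^{-c/2}$. Sum over $\mathcal T$ and use $2^{m-1}+m\le2^m$. ∎

**Lemma B.2 (grouping by comparisons).** *If $\mu$ is subadditive on $\mathbb R^m$ and $(\theta,r)$ is one of the pairs in Theorem 3.2, then $\mu(\phi\ge c)\le e^{-(c-\theta)/r}$ for all $c$.*

*Proof.* Pair (C) follows from Lemma B.1. For the other pairs, let $A=\{\phi\ge c\}$ and assume $\mu(A)>0$. Within this proof, write $\mu(A)=e^{-\ell}$ with $\ell\ge0$. Let $\nu=\mu(\,\cdot\mid A)$ and $\xi\sim\nu$. Since $c\le\mathbb E\phi(\xi)$, it suffices to prove
$$\mathbb E\phi(\xi)\le\theta+r\ell. \tag{7}$$

We use two facts. First, $\mu\ge e^{-\ell}\nu$ implies
$$\phi_S(v)\le\ell-\log\nu\{y:y_S\ge v_S\}. \tag{8}$$
Second, let $H$ denote entropy and $I$ mutual information. If $Y$ has law $\rho$ and almost surely belongs to a set $G(W)$ determined by a random variable $W$, then
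$$\mathbb E[-\log\rho(G(W))]\le I(Y;W). \tag{9}$$
Indeed, a law concentrated on $G$ has KL-divergence at least $-\log\rho(G)$ from $\rho$. Apply this to the conditional law of $Y$ given $W$, and average.

**Step 1: grouping most coordinates.** Draw $\mathbf Y=(Y^1,\dots,Y^{s-1})$ from $\nu^{\otimes(s-1)}$, independently of $\xi$. Let $J_j=\{i:Y^i_j\ge\xi_j\}$. Given $(\xi,\mathbf Y)$, choose labels $\sigma_1,\dots,\sigma_m$ independently, with $\sigma_j$ uniform on $J_j$, or $\sigma_j=0$ if $J_j$ is empty. Put $S_i=\{j:\sigma_j=i\}$ for $1\le i<s$, and $T_0=\{j:\sigma_j=0\}$.

The variables $\xi_j,Y_j^1,\dots,Y_j^{s-1}$ are i.i.d. After breaking ties at random, the number ranked above $\xi_j$ is uniform on $\{0,\dots,s-1\}$, and it is at most $|J_j|$. Consequently,
$$\mathbb P(j\in T_0)\le\frac1s,\qquad H(\sigma\mid\xi,\mathbf Y)=\sum_j\mathbb E\log\max\{|J_j|,1\}\ge\frac ms\log\big((s-1)!\big).$$
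Using $H(\sigma\mid\xi)\le m\log s$ and $s!\ge\sqrt s\,(s/e)^s$, we find
$$I(\mathbf Y;\xi,\sigma)=H(\sigma\mid\xi)-H(\sigma\mid\xi,\mathbf Y)\le m\Big(1+\frac{\log s}{2s}\Big).$$
By construction, $Y^i_{S_i}\ge\xi_{S_i}$ for every $i$. These constraints define a product set determined by $(\xi,\sigma)$. Applying (8) and (9), with $\rho=\nu^{\otimes(s-1)}$, yields
$$\sum_{i=1}^{s-1}\mathbb E\phi_{S_i}(\xi)\le(s-1)\ell+m\Big(1+\frac{\log s}{2s}\Big). \tag{10}$$
For $s=1$ this step is empty and $T_0=[m]$.

**Step 2: halving the remainder.** Let $p_i=2^{-i}/s$. We construct random sets $T_0\supseteq T_1\supseteq\cdots$ with $\mathbb P(j\in T_i)\le p_i$ for all $j$.

Given $T_i$, draw a new $Y$ from the conditional law of $\xi$ given $T_i$ alone, conditionally independently of all earlier variables. Its unconditional law is $\nu$. Set
$$T_{i+1}=\{j\in T_i:Y_j<\xi_j\}.$$
Given $T_i$, the vectors $Y$ and $\xi$ are i.i.d. Hence $\mathbb P(j\in T_{i+1})\le\frac12\mathbb P(j\in T_i)\le p_{i+1}$.

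An indicator with mean at most $p\le1$ has entropy at most $p\log(e/p)$, so $H(T_i)\le mp_i\log(e/p_i)$. Also, $H(T_{i+1}\mid T_i)\le\mathbb E|T_i|\log2\le mp_i\log2$. Since $I(Y;\xi\mid T_i)=0$, the chain rule gives
$$I(Y;T_i,\xi,T_{i+1})\le H(T_i)+H(T_{i+1}\mid T_i)\le mp_i\log(2e/p_i).$$
We have $Y\ge\xi$ on $T_i\setminus T_{i+1}$. Therefore (8) and (9) imply
$$\mathbb E\phi_{T_i\setminus T_{i+1}}(\xi)\le\ell+mp_i\log(2e/p_i). \tag{11}$$

For any $h\ge0$, the sets $S_1,\dots,S_{s-1}$, the differences $T_i\setminus T_{i+1}$ for $i<h$, and $T_h$ partition $[m]$. Subadditivity holds pointwise, so it applies to this random partition. From (10) and (11),
$$\mathbb E\phi(\xi)\le(s-1+h)\ell+m\Big(1+\frac{\log s}{2s}+\sum_{i<h}p_i\log\frac{2e}{p_i}\Big)+\mathbb E\phi_{T_h}(\xi). \tag{12}$$
The entire series satisfies
$$\frac{\log s}{2s}+\sum_{i\ge0}p_i\log\frac{2e}{p_i}=\frac{\log s}{2s}+\frac2s\log(4es)\le\varepsilon_s. \tag{13}$$

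**Step 3, pair (A).** Take $h=\lceil\log_2(m/s)\rceil$, so that $mp_h\le1$. By subadditivity, (6) and $\nu\le e^\ell\mu$,
$$\mathbb E\phi_{T_h}(\xi)\le\sum_j\mathbb E\big[\mathbf 1_{j\in T_h}\phi_{\{j\}}(\xi)\big]\le m\int_0^\infty\min\{p_h,e^{\ell-t}\}\,dt=mp_h\Big(\ell+\log\frac e{p_h}\Big).$$
This is at most $\ell$ plus $m$ times the term $i=h$ of the series, a term not used in (12). Now (13) gives (7).

**Step 3, pair (B).** Take $h=\lceil\log_2(m/b)\rceil$, so that $\mathbb E|T_h|\le b$. Split $T_h$ into $Q=\lceil|T_h|/b\rceil$ sets of size at most $b$. Then $Q\le m$ and $\mathbb EQ\le2$. With $\Phi=\max_{|S|=b}\phi_S(\xi)$, we have $\phi_{T_h}(\xi)\le Q\Phi$.

Let $t_0=2(\ell+(b+1)\log m+2^b)$. Applying Lemma B.1 to each $b$-dimensional marginal of $\mu$ gives
$$\mathbb P(\Phi\ge t)\le e^\ell m^be^{2^b-t/2}=\frac1me^{-(t-t_0)/2}.$$
It follows that
$$\mathbb E\phi_{T_h}(\xi)\le t_0\,\mathbb EQ+m\,\mathbb E(\Phi-t_0)_+\le2t_0+2=4\ell+4(b+1)\log m+2^{b+2}+2 .$$
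Together with (12) and (13), this is (7). ∎

## C Proof of Theorem 3.2

**Part (i).** The first claim combines parts (i) and (iii) of Lemma 3.1. For singleton blocks, Lemma 3.1(ii) and (6) show that each $\Lambda_a$, given the earlier blocks, is stochastically dominated by a standard exponential. The earlier blocks determine $\Lambda_1,\dots,\Lambda_{a-1}$. As in the proof of (1), we may replace $\Lambda_m,\dots,\Lambda_1$ successively by independent exponentials without decreasing the tail of the sum. The resulting tail is $\mathrm{Erl}_m$.

**Part (ii).** For one block, combine Lemmas 3.1 and B.2. For several blocks, fix $0\le\lambda<1/r$. Let $\Psi_d$ be the supremum of $\int e^{\lambda\phi}d\mu$ over subadditive laws on $\mathbb R^d$.

Scores add under products of laws, so $\Psi_d\Psi_{d'}\le\Psi_{d+d'}$. By Lemma B.2, a score in dimension $m$ is stochastically dominated by $\theta$ plus $r$ times a standard exponential. Conditioning on the blocks successively and using Lemma 3.1, we obtain
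$$\mathbb Ee^{\lambda L^*}\le\prod_a\Psi_{|D_a|}\le\Psi_m\le\frac{e^{\lambda\theta}}{1-\lambda r}.$$
Markov's inequality with $\lambda=(1-1/y)/r$ gives (2). ∎

## D Proof of Theorem 3.3

Write $c^*=c^*(m,\alpha)$ and
$$\beta=\log_2(2\ell),\qquad v=m/\ell,\qquad \omega=\sqrt{m\ell\log(2+v)} .$$
Then $\beta\ge1$, $\kappa>2$ and $\sqrt{m\ell}=O(\omega)$. All implied constants are universal.

### D.1 Upper Bounds

Let $y=\ell+\log\ell+3$. Then $y\le4\ell$, so $ye^{1-y}\le4e^{-2}e^{-\ell}<\alpha$. By Theorem 3.2, $c^*\le\theta+ry$ for each listed pair. Pair (C) gives the upper bound in (ii).

For (i), use pair (B) with $s=\lceil\omega/\ell\rceil$ and $b=\min\{m,\lfloor\beta\rfloor\}$. Since $\omega/\ell\le s\le3+v$,
$$m\varepsilon_s=O\big(m\ell\log(2+v)/\omega\big)=O(\omega).$$
Further, $2^b\le2\ell$ and $(b+1)\log m\le2\beta\log m=O(\sqrt{m\ell})$. Hence $\theta\le m+O(\ell+\omega)$.

Since $\lfloor\beta\rfloor\ge\beta/2$, we have $r\le s+5+\kappa$. Using $s\ell\le\omega+\ell$ and $\kappa=O(\sqrt m)$,
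$$ry\le\kappa\ell+\kappa(\log\ell+3)+4(s+5)\ell\le\kappa\ell+O(\ell+\omega).$$
Therefore
$$c^*\le m+\kappa\ell+O(\ell+\omega). \tag{14}$$

### D.2 Lower Bounds

All models here have identity features, one block and $R=\emptyset$. Thus $L=L^{do}$ is the joint outlier score of the observed vector.

A sum of $d\ge1$ independent standard exponentials has median in $(d-\frac13,d)$ (Chen and Rubin, 1986). It therefore exceeds $d-1$ with probability at least $1/2$, and this last statement also holds for $d=0$. The score of $d$ independent uniform variables is such a sum. Taking $d=m$, and noting that the sum is at least its first term, we get
$$c^*\ge\max\{m-1,\ell\}. \tag{15}$$

**Lemma D.1 (faults that are hard to imitate).** *Let $k\ge1$ be an integer with $m':=\lceil k2^k\log(5k\ell)\rceil\le m$. Then $c^*\ge m-m'+(k+1)\ell-4$.*

*Proof.* Put $d=\lceil k\ell/\log2\rceil$ and $M=2^d$. Then $M\ge\alpha^{-k}$, $M\ge4$ and $2d\le5k\ell$.

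We first recall the Hajnal–Spencer construction. There are strings $w^1,\dots,w^{m'}\in\{0,1\}^d$ such that every prescription of at most $k$ bits is met by one of them. Indeed, there are at most $(2d)^k$ nonempty prescriptions, so independent uniform strings fail with probability at most
$$(2d)^k(1-2^{-k})^{m'}<(5k\ell)^ke^{-m'2^{-k}}\le1 .$$
For $i\in\{0,1\}^d$, let $\pi_j(i)$ be one plus the integer with binary digits $i\oplus w^j$, where $\oplus$ is addition modulo two. For $i'\ne i$, we have $\pi_j(i)>\pi_j(i')$ exactly when $w^j$ differs from $i$ at the first position where $i'$ differs from $i$. Outranking at most $k$ given competitors thus prescribes at most $k$ bits of $w^j$, consistently. We conclude:

> For every $i$ and every set $\mathcal I\not\ni i$ with $|\mathcal I|\le k$, some $j\le m'$ satisfies $\pi_j(i)>\pi_j(i')$ for all $i'\in\mathcal I$.

Let $H_i$, $i\in\{0,1\}^d$, be independent hidden binary faults, each active with probability $4\alpha/M$. Define $X_j=\max_i\pi_j(i)H_i$ for $j\le m'$. Let the other $m-m'$ observed variables be independent uniform root nodes. All mechanisms are feature monotonic.

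Suppose fault $i$ is active in the observed unit, so that $x_j\ge\pi_j(i)\ge1$ for all $j\le m'$. By the displayed property, an independent unit reaches these thresholds only if it has fault $i$ or at least $k+1$ active faults. This has probability at most
$$\frac{4\alpha}M+\frac{(4\alpha)^{k+1}}{(k+1)!}\le\Big(4+\frac{32}3\Big)\alpha^{k+1}<e^3\alpha^{k+1}.$$
So the first $m'$ coordinates have score greater than $(k+1)\ell-3$ whenever some fault is active. That happens with probability at least $1-e^{-4\alpha}$.

Independently, the remaining coordinates add more than $m-m'-1$ to the score with probability at least $1/2$. Hence
$$\Pr\big(L>m-m'+(k+1)\ell-4\big)\ge\tfrac12(1-e^{-4\alpha})>\alpha .$$
The last inequality holds on $(0,1/e]$ by concavity, because $1-e^{-4/e}>0.77>2/e$. ∎

To apply the lemma, put
$$m_0=\min\{m,\ell\},\qquad k=\Big\lfloor\log_2\frac{m_0}{2\kappa^2\beta}\Big\rfloor,\qquad k_+=\max\{k,0\}.$$
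Suppose $k\ge1$. Then $k\le\kappa$ and $\log(5k\ell)\le\beta+k\le2\beta\kappa$, so $k2^k\log(5k\ell)\le m_0$. It follows that $m'\le\min\{m,\ell+1\}$, and Lemma D.1 gives $c^*\ge m+k\ell-5$. For $k\le0$ we use (15). In both cases,
$$c^*\ge m+k_+\ell-5 .$$
Since $\kappa\le\max\{3,\,1+\log_2(m/\beta)\}$, the definition of $k$ implies
$$\kappa\le k_++3+2\log_2\kappa+\log_2(m/m_0).$$
Finally, $\ell\log_2(m/m_0)=\ell\max\{0,\log_2v\}=O(\sqrt{m\ell})$. Thus
$$c^*\ge m+\kappa\ell-O(\ell\log\kappa+\omega),$$
which together with (14) proves (3).

### D.3 Remaining Claims

Dividing (3) by $m+\kappa\ell=\ell(v+\kappa)$ gives
$$\Big|\frac{c^*}{m+\kappa\ell}-1\Big|\le C\left(\frac{\log\kappa}\kappa+\sqrt{\frac{\log(v+\kappa)}{v+\kappa}}\right).$$
The right-hand side is bounded, and it tends to zero uniformly in $v$ as $\kappa\to\infty$. The ratio is therefore at least $1/2$ when $\kappa$ exceeds some universal $\kappa_0$. For $\kappa\le\kappa_0$, (15) gives $c^*\ge\max\{m/2,\ell\}\ge(m+\kappa\ell)/(2+\kappa_0)$. This completes (i).

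For (iii), first consider one block of size two. The events $\{\phi_{\{j\}}(\mathbf z_{D_1})<c/2\}$, $j=1,2$, are decreasing in $\tilde{\mathbf U}$. By (6) and Harris' inequality, both hold with probability at least $(1-e^{-c/2})^2$. On their intersection, Lemma 3.1 gives $L^*<c$. Hence $\Pr(L^*\ge c)\le2e^{-c/2}-e^{-c}$.

For two singleton blocks, Theorem 3.2(i) gives the bound $(1+c)e^{-c}$, which is no larger because $2+c\le2e^{c/2}$. Example 3.4 supplies the matching lower bound. Solving $2e^{-c/2}-e^{-c}=\alpha$ gives the formula for $c^*(2,\alpha)$.

Appending constant observed variables to Example 3.4 leaves $L$ unchanged. For every $m\ge2$, therefore,
$$c^*(m,\alpha)\ge-2\log(1-\sqrt{1-\alpha})\ge2\ell,$$
where we used $1-\sqrt{1-\alpha}\le\alpha$. This is the lower bound in (ii). ∎
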